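# A Minimax Optimal Approach for Mixture Proportion Estimation with Few Examples per Component

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixture proportion estimation (MPE) from $n$ examples of a mixture and at least $n_0$ examples of each of its $c$ components. Yu et al. bounded the squared maximum mean discrepancy (MMD) of the fitted mixture by $O(n^{-1/4}+n_0^{-1/4})$, and later analysis yields $O(1/n+\log(c)/n_0)$. We show that this is still not optimal. If the proportions are within Kullback–Leibler divergence $K\ge(1+c/n_0)^{-1/3}$ of the uniform vector, the minimax rate, capped at $\min(1,K)$, is
$$\frac1n+\frac{K^2}{n_0\left(K+\min\{n_0,\log(e+c/n_0)\}\right)}.$$
For bounded $K$, the error therefore *decreases* with the number of components, and its second term can be as small as $K^2/n_0^2$. We give (1) a polynomial-time estimator that achieves the displayed rate without knowing $K$, (2) a matching lower bound, including the dependence on the confidence level, and (3) a proof that the usual kernel mean matching estimator does not achieve this rate.

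## 1. Introduction

The weights of the components of a mixture are needed in semi-supervised learning and in learning with label noise. Often there are many classes, and only a few correctly labeled examples of each. Let
$$P=\sum_{i=1}^c\lambda_i^*P_i,\qquad \lambda^*\in\Delta,\tag{1}$$
where $c\ge2$ and $\Delta$ is the probability simplex. We observe independent i.i.d. samples $x_1,\dots,x_n$ from $P$ and $x^i_1,\dots,x^i_{n_i}$ from $P_i$, and put $n_0=\min_in_i$.

Let $\psi$ be a measurable feature map from $\mathcal X$ into a separable Hilbert space, with $\|\psi\|\le r$. Write $\mu_P,\mu_i$ for the mean embeddings and $\hat\mu_P,\hat\mu_i$ for their empirical versions. Yu et al. [18] measure the error of an estimate by the squared MMD
$$D(\lambda)=\|\mu_P-\mu(\lambda)\|^2,\qquad \mu(\lambda)=\sum_i\lambda_i\mu_i .$$
Their estimator $\hat\lambda$ minimizes $\hat D(\lambda)=\|\hat\mu_P-\sum_i\lambda_i\hat\mu_i\|^2$ over $\Delta$. For $\delta\le1/2$, their main theorem (Theorem 3 of [18]) gives, with probability $1-\delta$,
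$$D(\hat\lambda)-D(\lambda^*)\lesssim r^2\Big[\Big(\frac1n+\sum_i\frac1{n_i}\Big)\log\frac1\delta\Big]^{1/4}.\tag{2}$$
Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute. The attraction of (2) is that it is uniform over all component distributions, with no eigenvalue condition.

The exponent in (2) is easy to improve. The triangle inequality gives $\sqrt{D(\hat\lambda)}\le2\|\hat\mu_P-\mu_P\|+2\max_i\|\hat\mu_i-\mu_i\|$. The concentration bounds used by Dussap et al. [4] then yield
$$D(\hat\lambda)\lesssim r^2\Big(\frac{\log(1/\delta)}n+\frac{\log(c/\delta)}{n_0}\Big).\tag{3}$$
We regard (3) as known, and it is the best uniform bound we are aware of.

Bound (3) is small only when every component is accurately estimated. We show that this is unnecessary. With two examples per class and nearly balanced proportions, our estimator has error $O(1/n+c^{-2/3})$, whereas the error of $\hat\lambda$ can remain bounded away from zero. More generally, we find the optimal rate jointly in $n$, $n_0$, $c$, $\delta$ and the imbalance of $\lambda^*$.

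## 2. Related Work

### 2.1. Mixture proportion and class ratio estimation

When one component is not sampled, MPE needs conditions such as irreducibility or separability [3, 12]. When all are sampled, linear independence identifies the proportions [18].

Iyer et al. [8] bounded the parameter error of kernel mean matching. The closest work to ours is that of Dussap et al. [4], who sharpened this bound to order $r\sqrt{\log(c/\delta)}\,(n^{-1/2}+n_0^{-1/2})$ divided by the square root of an eigenvalue of the centered empirical Gram matrix. They also gave a refinement for unequal class sizes. Guarantees for likelihood methods [5, 11] likewise involve problem-dependent conditioning. We keep the criterion $D$ of [18], which allows uniform bounds, and we change the estimator.

### 2.2. Aggregation and populations of parameters

With known components, minimizing $D$ is a convex aggregation problem [13]. With sampled components, it is least squares with errors in variables, whose ridge-regularized form was analyzed by Hirshberg [7].

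Our work is motivated by the results of Tian et al. [14] and Vinayak et al. [17]. Given $t$ tosses of each of $N$ coins, with $t$ at most a small power of $N$, they estimate the distribution of the biases with Wasserstein error of order $\max\{1/t,1/\sqrt{t\log N}\}$. Our rate has a similar shape. However, we must assign weights to individual components and match a vector in a Hilbert space, and the relevant logarithm becomes $\log(c/n_0)$. In a fixed direction, our task resembles selecting an arm from a top quantile [6], but without adaptive sampling.

We also borrow two standard devices: rounding bounded observations to coin flips, as in [2], and using online learning to turn directional guarantees into a norm guarantee [1, 19].

## 3. MPE with Few Examples per Component

### 3.1. Imbalance of the proportions

Order the components so that $2\le n_0=n_1\le\dots\le n_c$.

**Definition 1** (Imbalance). *The imbalance of $\lambda\in\Delta$ is $\mathrm{KL}(\lambda)=\sum_i\lambda_i\log(c\lambda_i)\in[0,\log c]$.*

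For example, a vector that is uniform on a tenth of the classes has imbalance $\log10$, whatever $c$ is. For $\delta\in(0,1)$, put
$$s=\log\frac6\delta,\qquad \Lambda=\log\Big(e+\frac c{n_0}\Big),\qquad L=\min\{n_0,\Lambda\},\qquad K_0=\Big(1+\frac c{n_0}\Big)^{-1/3},$$
$$\varepsilon(K)^2=\frac{K^2}{n_0}\Big(\frac1{K+L}+\frac s{\log^2(ec)}\Big).$$

### 3.2. MPE model

Rescale $\psi$ so that $r=1$, and let $\mathbb B$ be the unit ball. A *candidate* is a triple $(w,z,\rho)$, where $w\in\Delta$, $z$ estimates $\mu(w)$, and $\rho$ is a confidence radius. For each $u\in\mathbb B$ we form three lists of candidates.

**(A) Single components.** For $i\le c$, take $w=e_i$, $z=\hat\mu_i$ and radius $\rho_i^A=3\sqrt{(s+2\log(2i))/n_i}$.

**(B) Top sets.** For $j\le c$, let $w$ be uniform on the $j$ indices with the largest $\langle u,\hat\mu_i\rangle$. Take $z=\sum_iw_i\hat\mu_i$ and radius $\rho_j^B=3\sqrt{(2\log(ec/j)+s/j)/n_0}$.

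**(C) Tail weights.** Let $m=\lfloor n_0/2\rfloor$ and $\kappa=\sqrt{(1+s/m)/c}$. Given the data, let $S_i$ be a sum of $m$ independent Bernoulli variables with parameters $\frac12+\frac14\langle u,\psi(x^i_j)\rangle$, $j\le m$. For $\tau\in\{0,\dots,m\}$, define
$$W_i=W_i(u,\tau)=\Pr(S_i\ge\tau\mid\text{data}),\qquad \bar W=\frac1c\sum_iW_i>0 .$$
Let $\hat\mu_i'$ be the mean of $\psi(x^i_j)$ over $m<j\le2m$. Take
$$w_i=\frac{W_i}{c\bar W},\qquad z=\sum_iw_i\hat\mu_i',\qquad \rho=\frac{14\kappa}{\bar W}.$$

List (C) is responsible for the faster rate. The expectation of $W_i$ depends on $P_i$ only through $\langle u,\mu_i\rangle$, and for high thresholds its logarithm increases steeply with this number. Each $W_i$ is very noisy, but the noise averages out across components.

Start from $u_1=0$. For $t=1,\dots,n$, choose the candidate $(w_t,z_t,\rho_t)$ for $u_t$ that maximizes $\langle u_t,z\rangle-\rho$, and update
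$$u_{t+1}=\mathrm{Proj}_{\mathbb B}\Big(u_t+\frac{\hat\mu_P-z_t}{2\sqrt n}\Big).$$
The estimate is $\tilde\lambda=\frac1n\sum_tw_t$.

All iterates lie in the span of the data, and the law of $S_i$ is obtained by convolution in $O(m^2)$ operations. Given the kernel matrix of all $N=n+\sum_in_i$ examples, the total cost is $O(nN^2)$ operations.

### 3.3. Theoretical analysis

Our main result needs neither linear independence nor the model (1).

**Theorem 1.** *Let $P,P_1,\dots,P_c$ be arbitrary distributions. With probability at least $1-\delta$, for all $\lambda\in\Delta$ and all $K\ge\max\{\mathrm{KL}(\lambda),K_0\}$,*
$$\sqrt{D(\tilde\lambda)}\le\sqrt{D(\lambda)}+Cr\Big(\sqrt{\frac sn}+\min\Big\{\varepsilon(K),\sum_i\lambda_i\rho_i^A\Big\}\Big).$$
*In particular, under (1) and for $K\ge\max\{\mathrm{KL}(\lambda^*),K_0\}$,*
$$D(\tilde\lambda)-D(\lambda^*)\le Cr^2\Big(\frac sn+\frac{K^2}{n_0(K+L)}+\frac{K^2s}{n_0\log^2(ec)}\Big).\tag{4}$$

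Each of the three terms is necessary.

**Theorem 2.** *Suppose that $\mathcal X$ contains $2c+3$ points whose kernel matrix is $\succeq\frac{r^2}2I$. Let all $n_i=n_0$, let $8^{-n_0}\le\delta\le1/8$, and let $K_0\le K\le\log(ec)$. For every $\Delta$-valued estimator $\check\lambda$, there are linearly independent $P_1,\dots,P_c$ and a mixture (1) with $\mathrm{KL}(\lambda^*)\le K$ such that, with probability greater than $\delta$,*
$$D(\check\lambda)\ge\frac{r^2}C\min\Big\{1,\ K,\ \frac sn+\varepsilon(K)^2\Big\}.\tag{5}$$

The Gaussian kernel satisfies the hypothesis on any infinite subset of $\mathbb R^d$ once the bandwidth is small enough. We always have $D\le4r^2$, and the uniform vector has $D\le2r^2K$ by Pinsker's inequality. Together with (4), this shows that **(5) is the minimax rate up to an absolute constant**.

No sharper analysis of the estimator of [18] could give this rate.

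**Theorem 3.** *Let $c$ exceed an absolute constant, and let all $n_i=n_0$. There are a characteristic kernel with $r=1$ on a finite space, linearly independent components, and a mixture (1) with $\mathrm{KL}(\lambda^*)\le K_0$, such that with probability at least $1/2$ every minimizer $\hat\lambda$ of $\hat D$ satisfies $D(\hat\lambda)\ge C^{-1}\min\{1,\log(c)/n_0\}$.*

The proofs are given in the supplementary material below.

**Remark 1.** Our guarantee is never worse than the earlier ones, up to constants. For $K\le\log(ec)$ we have $\varepsilon(K)^2\le(K+s)/n_0$, which recovers (3). Also, $i/n_i\le\sum_j1/n_j$, so the radii $\rho_i^A$ recover (2) with the exponent $1/4$ replaced by $1$.

**Remark 2.** Fix $\delta$ and let $K_0\le K\le1$. Apart from the term $1/n$, the worst-case errors have the following orders.

| Number of components | Kernel mean matching | Ours (optimal) |
|---|---|---|
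| $c\le 2n_0$ | $\log(c)/n_0$ | $1/n_0$ |
| $2n_0\le c\le e^{n_0}$ | $\log(c)/n_0$ | $K^2/(n_0\log(c/n_0))$ |
| $c\ge e^{n_0}$ | $1$ | $K^2/n_0^2$ |

For instance, take $K=1$, a small $\epsilon$, $c\ge\epsilon^{-3}$ and $n\ge C\epsilon^{-2}$. Reaching $D\le r^2\epsilon^2$ takes $\Theta\big(1/\epsilon+1/(\epsilon^2\log c)\big)$ examples per class, whereas kernel mean matching takes $\Theta(\log(c)/\epsilon^2)$.

**Remark 3.** Like (2), these results concern the fitted mixture. Converting them to bounds on $\|\tilde\lambda-\lambda^*\|$ requires a lower bound on the spectrum of the Gram matrix, and we claim no optimality for that loss. For $K<K_0$, bound (4) holds with $K_0$ in place of $K$, but we do not determine the optimal rate. The constants are large and have not been optimized.

## 4. Applications

### 4.1. Learning with label noise

Under class-dependent noise, each of the $c$ noisy class-conditional distributions is a mixture of the clean ones. Suppose that each is sampled $n$ times. In the proof of Theorem 1, only the bound on $\|\hat\mu_P-\mu_P\|$ involves the mixture sample. Hence (4) holds for all $c$ mixtures simultaneously, with $s/n$ replaced by $(s+\log c)/n$ and the other terms unchanged. The gain is largest when each noisy label is spread over many true classes, as with complementary labels.

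### 4.2. Semi-supervised learning

When class sizes differ, it is natural to compare the unlabeled class priors with the labeled ones. Choose an integer $2\le b\le n_0$, and cut the sample of class $i$ into $k_i=\lfloor n_i/b\rfloor$ blocks of size $b$. Put $c'=\sum_ik_i$ and $\pi_i=k_i/c'$.

Theorem 1 allows repeated components, so we may treat each block as a component and add up the estimated weights within each class. Giving weight $\lambda_i^*/k_i$ to each block of class $i$ shows that (4) holds with $c$, $n_0$ and $\mathrm{KL}(\lambda^*)$ replaced by $c'$, $b$ and $\sum_i\lambda^*_i\log(\lambda^*_i/\pi_i)$.

## 5. Conclusion

We have determined the minimax rate for the MMD criterion of Yu et al. at every imbalance level $K\ge K_0$. For bounded imbalance, the logarithm of the number of components moves from the numerator to the denominator, so a mixture can be fitted much more accurately than its components can be estimated. The range $K<K_0$ remains open.

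# Supplementary Material

We take $r=1$ throughout.

## A. Proof of Theorem 1

Put $\theta_i=\frac12+\frac14\langle u,\mu_i\rangle\in[\frac14,\frac34]$ and $g_\tau(\theta)=\Pr(\mathrm{Bin}(m,\theta)\ge\tau)$. For fixed $u$, the unconditional law of $S_i$ is $\mathrm{Bin}(m,\theta_i)$, so $\mathbb EW_i=g_\tau(\theta_i)$.

### A.1. Preliminaries

For independent $X_k$ and fixed reals $a_k$, the vector $Y=\sum_ka_k(\psi(X_k)-\mathbb E\psi(X_k))$ satisfies $\mathbb E\|Y\|^2\le\|a\|_2^2$. McDiarmid's inequality then gives
$$\Pr\big(\|Y\|>3\|a\|_2\sqrt t\big)\le e^{-t}\qquad(t\ge1).\tag{6}$$

For $b\in[\frac14,\frac34]$ and an integer $\tau\in[mb,m]$,
$$g_\tau(b)\ge\tfrac14\exp\big(-\tfrac{16}3m(\tau/m-b)^2\big).\tag{7}$$
Indeed, an integer mean of a binomial law is a median [9], so $g_\tau(\tau/m)\ge\frac12$. Cauchy–Schwarz applied to the likelihood ratio gives $g_\tau(\tau/m)^2\le g_\tau(b)\big(1+\frac{(\tau/m-b)^2}{b(1-b)}\big)^m$, and (7) follows.

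**Lemma 1.** *Let $S$ be a sum of $m$ independent Bernoulli variables with parameters $p_j\in[\frac14,\frac34]$. For every integer $\tau$,*
$$\Pr(S=\tau)\le2/\sqrt m,\qquad|\tau-\mathbb ES|\Pr(S=\tau)\le2 .$$

*Proof.* For $|t|\le\pi$, the characteristic functions of the summands satisfy
$$|\phi_j(t)|^2=1-4p_j(1-p_j)\sin^2(t/2)\le e^{-2at^2},\qquad a=\frac3{8\pi^2}.$$
Fourier inversion gives $\Pr(S=\tau)\le\frac1{2\pi}\int_{\mathbb R} e^{-amt^2}dt=\sqrt{2\pi/(3m)}$. Next,
$$\big|\mathbb E[(S-\mathbb ES)e^{itS}]\big|=\Big|\sum_jp_j(1-p_j)(e^{it}-1)\prod_{k\ne j}\phi_k(t)\Big|\le\frac m4|t|e^{3/8}e^{-amt^2}.$$
Inversion now gives $|\tau-\mathbb ES|\Pr(S=\tau)\le\frac\pi3e^{3/8}<2$. □

### A.2. Uniform control of the tail weights

**Lemma 2.** *With probability at least $1-3e^{-s}$, for all $u\in\mathbb B$ and $\tau\in\{0,\dots,m\}$,*
$$\Big\|\frac1c\sum_iW_i(\hat\mu_i'-\mu_i)\Big\|\le14\kappa,\tag{8}$$
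$$\Big|\frac1c\sum_i(W_i-g_\tau(\theta_i))\Big|\le C\kappa\sqrt m,\tag{9}$$
$$\Big|\frac1c\sum_i(W_i-g_\tau(\theta_i))(\theta_i-\tau/m)\Big|\le C\kappa.\tag{10}$$

*Proof.* We first record a general bound. Let $F_1,\dots,F_c$ be independent bounded random functions on a subset of a Hilbert ball of radius $R$. Suppose that $|F_i(u)-F_i(u')|^2\le\langle u-u',A_i(u-u')\rangle$, where the $A_i$ are random positive semidefinite operators with $\mathbb E\operatorname{tr}A_i\le a^2$. Then
$$\mathbb E\sup_u\sum_i(F_i(u)-\mathbb EF_i(u))\le\sqrt{2\pi c}\,Ra.\tag{11}$$
Indeed, symmetrization bounds the left side by $\sqrt{2\pi}\,\mathbb E\sup_u\sum_iZ_iF_i(u)$, with independent standard normal $Z_i$. By the Sudakov–Fernique inequality [16], a centered Gaussian process with larger increment variances has a larger expected supremum. Given the data, compare with $\langle u,Z\rangle$ for $Z\sim N(0,\sum_iA_i)$ to obtain (11).

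Fix $\tau$. Let $\xi_i=\frac1m\sum_{j\le m}\psi(x^i_j)-\mu_i$ and $\xi_i'=\hat\mu_i'-\mu_i$. Let $|v|_i^2=\frac1m\sum_{j\le m}\langle v,\psi(x^i_j)\rangle^2$, a quadratic form of trace at most one. Write $\Pr_*$ and $\mathbb E_*$ for conditioning on the data.

The derivative of $W_i$ in its $j$-th Bernoulli parameter is the probability that the other summands add up to $\tau-1$. This is at most $4\Pr_*(S_i=\tau)$. By Lemma 1, the derivative in $u$ along $v$ therefore satisfies
$$|\partial_vW_i|\le m\,{\Pr}_*(S_i=\tau)\,|v|_i\le2\sqrt m\,|v|_i.\tag{12}$$

*Proof of (8).* Take $F_i(u,v)=W_i(u,\tau)\langle v,\xi_i'\rangle$ on $\mathbb B\times\mathbb B$. Its squared increments are at most
$$8m\|\xi_i'\|^2|u-u'|_i^2+2\langle v-v',\xi_i'\rangle^2 .$$
So (11) applies with $R^2=2$ and $a^2=10$, giving $\mathbb E\sup_u\|\sum_iW_i\xi_i'\|\le12\sqrt c$. The same argument works conditionally on the first $m$ examples of every component. Changing one of the other $cm$ examples changes the supremum by at most $2/m$. By McDiarmid's inequality, the supremum exceeds $12\sqrt c+\sqrt{2ct/m}$ with probability at most $e^{-t}$. Take $t=s+m$ and sum over $\tau$.

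*Proof of (9).* Apply (11) to $\pm W_i$ with $a^2=4m$. Since $W_i\in[0,1]$, McDiarmid's inequality over the $c$ samples gives deviation at most $\sqrt{ct}$. Take $t=s+\log(2m+2)$ and sum over $\tau$ and the sign.

*Proof of (10).* Take $F_i(u)=W_i(\theta_i-\tau/m)$. We have $|\theta_i-\tau/m|\le|\mathbb E_*S_i-\tau|/m+\|\xi_i\|/4$. The first inequality in (12) and both parts of Lemma 1 give
$$|\partial_vF_i|\le\big(2+\tfrac12\sqrt m\|\xi_i\|\big)|v|_i+\tfrac14|\langle v,\mu_i\rangle|.$$
Since $\mathbb E\|\xi_i\|^2\le1/m$, bound (11) applies to $\pm F_i$ with $a\le C$.

For concentration, we treat the two signs of $\theta_i-\tau/m$ separately. In both cases Markov's inequality gives, for all $u$,
$$|F_i(u)-(\theta_i-\tau/m)_+|\le\mathbb E_*|S_i/m-\theta_i|\le M_i:=\frac1{2\sqrt m}+\frac{\|\xi_i\|}4 .$$
The function $(\theta_i-\tau/m)_+$ is not random. Hence, when the $c$ samples are revealed in turn, the $i$-th Doob martingale increment of the supremum is at most $M_i+\mathbb EM_i$ in absolute value. This variable is independent of the past and has sub-Gaussian norm at most $C/\sqrt m$ by (6). The increments thus have conditional moment generating functions at most $y\mapsto e^{Cy^2/m}$ (compare [10]). So the supremum exceeds its mean by $C\sqrt{ct/m}$ with probability at most $e^{-t}$. Finish as for (9). □

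Now apply (6) three times:

- to $\hat\mu_P$, with $t=s$;
- to each $\hat\mu_i$, with $t=s+2\log(2i)$;
- to the average of the $\hat\mu_i$ over each set of $j$ indices, with $t=s+2j\log(ec/j)$.

There are at most $(ec/j)^j$ sets of size $j$, so each of the three families fails with probability at most $e^{-s}$.

For the rest of Section A we work on the intersection of these events with that of Lemma 2, which has probability at least $1-\delta$. On it, $\|\hat\mu_P-\mu_P\|\le3\sqrt{s/n}$, and every average over $j$ indices has error at most $\rho_j^B$. Moreover, every candidate for every $u$ satisfies
$$\|z-\mu(w)\|\le\rho.\tag{13}$$

### A.3. The best candidate in a direction

Let $V(u)$ be the maximum of $\langle u,z\rangle-\rho$ over the candidates for $u$, and define
$$E(\lambda)=\sup_{u\in\mathbb B}\big[\langle u,\mu(\lambda)\rangle-V(u)\big].$$
The function $E$ is convex. List (A) gives $E(e_i)\le2\rho_i^A$, so $E(\lambda)\le2\sum_i\lambda_i\rho_i^A$.

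**Lemma 3.** *For every $\lambda\in\Delta$,*
$$E(\lambda)\lesssim\sqrt{\frac{\mathrm{KL}(\lambda)+1}{n_0}}+\frac{\mathrm{KL}(\lambda)+1}{\log(ec)}\sqrt{\frac s{n_0}}.$$

*Proof.* List (B) gives $E(U)\le2\rho_j^B$ whenever $U$ is uniform on $j$ indices. Sort the entries as $\lambda_{(1)}\ge\dots\ge\lambda_{(c)}\ge\lambda_{(c+1)}=0$. Then $\lambda$ is a convex combination of such vectors, with weights $p_j=j(\lambda_{(j)}-\lambda_{(j+1)})$. Hence $E(\lambda)\le2\sum_jp_j\rho_j^B$.

By Jensen's inequality,
$$\sum_j\lambda_{(j)}\log\sqrt{c/j}\le\mathrm{KL}(\lambda)+\log\Big(\frac1c\sum_j\sqrt{c/j}\Big)\le\mathrm{KL}(\lambda)+\log2 .$$
Summation by parts then gives
$$\sum_jp_j\log(ec/j)\le\sum_j\lambda_{(j)}\log(ec/j)\le2\,\mathrm{KL}(\lambda)+3 .$$
Concavity of the square root yields the first term of the lemma. For the second, note that $\log(ec)\le(1+\log j)\log(ec/j)$ and $1+\log j\le2\sqrt j$. Thus $j^{-1/2}\le2\log(ec/j)/\log(ec)$. □

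**Lemma 4.** *If $\ell\ge1$ and $\max_ic\lambda_i\le e^\ell$, then*
$$E(\lambda)\le\frac{4\,\mathrm{KL}(\lambda)}{\sqrt{m\min(m,\ell)}}+C\kappa e^{49\ell}.$$

*Proof.* Fix $u$. For a large absolute constant $C_1$, put
$$\beta=\sqrt{m\min(m,\ell)},\qquad\eta=\frac{\mathrm{KL}(\lambda)}\beta+C_1\kappa e^{49\ell},\qquad b=\sum_i\lambda_i\theta_i-\eta\le\frac34 .$$
Since $4b-2=\langle u,\mu(\lambda)\rangle-4\eta$, it suffices to show that $V(u)\ge4b-2-14\kappa$. If $b<\frac14$, the candidate with $\tau=0$ does this, because $\|z\|\le1$ and $\rho=14\kappa$.

Otherwise let $\tau=\min\{m,\lceil mb+2\sqrt{m\ell}\rceil\}$ and $g=g_\tau$. Then $0\le\tau/m-b\le3\sqrt{\ell/m}$, and (7) gives $g(b)\ge\frac14e^{-48\ell}$.

We next bound the slope of $\log g$. If $\tau=m$, then $(\log g)'(\theta)=m/\theta\ge\beta$ on $(0,1)$. If $\tau<m$, then $\beta=\sqrt{m\ell}$, and for $0<\theta\le b+\ell/\beta$ and $S\sim\mathrm{Bin}(m,\theta)$,
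$$(\log g)'(\theta)=\frac{\mathbb E[S-m\theta\mid S\ge\tau]}{\theta(1-\theta)}\ge\tau-m\theta\ge\beta .$$
Write $\varphi=g(\theta)/g(b)$ and $y=\beta(\theta-b)$. As $g$ is increasing, in both cases
$$\varphi\le e^y\ \text{ if }y\le0,\qquad \varphi\ge\min(e^y,e^\ell)\ \text{ if }y\ge0 .$$

Let $h(x)=x\log x-x+1\ge0$. Young's inequality gives $xy\le h(x)+e^y-1\le h(x)+ye^y$. Therefore, for $0\le x\le e^\ell$,
$$(x-\varphi)y\le\max\{0,(x-e^y)y\}\le h(x).$$
Substitute $x=c\lambda_i$ and $\theta=\theta_i$, and average over $i$. Since $\frac1c\sum_ih(c\lambda_i)=\mathrm{KL}(\lambda)$,
$$\frac1c\sum_ig(\theta_i)(\theta_i-b)\ge g(b)\Big(\eta-\frac{\mathrm{KL}(\lambda)}\beta\Big)\ge\frac{C_1}4\kappa e^\ell .$$

Write $\theta_i-b=(\theta_i-\tau/m)+(\tau/m-b)$. By (9) and (10), replacing $g(\theta_i)$ by $W_i$ changes the left side by at most $C\kappa\sqrt\ell$. So $\frac1c\sum_iW_i(\theta_i-b)\ge7\kappa$ if $C_1$ is large enough. For this candidate, (13) gives
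$$\langle u,z\rangle-\rho\ge\langle u,\mu(w)\rangle-2\rho=4b-2+\frac{\frac4c\sum_iW_i(\theta_i-b)-28\kappa}{\bar W}\ge4b-2.\qquad\square$$

**Lemma 5.** *If $K\ge\max\{\mathrm{KL}(\lambda),K_0\}$, then $E(\lambda)\lesssim\varepsilon(K)$.*

*Proof.* Let $\ell=\max\{1,\Lambda/600\}$, so that $\ell\asymp\Lambda\ge L\ge1$. If $K\ge\min\{L,\ell/6\}$, then $K+1\asymp K\asymp K+L$, and Lemma 3 suffices.

Assume that $K<\min\{L,\ell/6\}$. Then $c>n_0$, since otherwise $\ell=1$ and $K_0\ge2^{-1/3}$.

Let $H=\{i:c\lambda_i>e^\ell\}$, $\alpha=\sum_{H}\lambda_i$ and $T=\sum_H\lambda_i\log(c\lambda_i)$. Since $x\log x\le e\,h(x)$ for $x\ge e$, we have $\alpha\ell\le T\le eK$. In particular $\alpha<\frac12$.

Write $\lambda=(1-\alpha)\lambda'+\alpha\lambda''$, where $\lambda'$ and $\lambda''$ are the normalized restrictions to $H^c$ and $H$. The second term is omitted if $\alpha=0$. Then
$$(1-\alpha)\mathrm{KL}(\lambda')=\mathrm{KL}(\lambda)-T-(1-\alpha)\log(1-\alpha)\le K-T+\alpha\le K,$$
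$$\alpha(\mathrm{KL}(\lambda'')+1)=T+\alpha\log\frac e\alpha\le eK+\frac{eK}\ell\log\frac\ell K\lesssim K .$$
The last step uses $\log(1/K)\le\log(1/K_0)\lesssim\ell$.

Apply Lemma 4 to $\lambda'$ with $\ell+1$ in place of $\ell$, and Lemma 3 to $\lambda''$. By convexity,
$$E(\lambda)\lesssim\frac K{\sqrt{n_0L}}+\kappa e^{49\ell}+\sqrt{\frac{\alpha K}{n_0}}+\frac K{\log(ec)}\sqrt{\frac s{n_0}}.$$
Because $K<L$ and $\alpha\lesssim K/L$, every term but the second is $\lesssim\varepsilon(K)$. For the second, $e^{49\ell}\lesssim(c/n_0)^{1/12}$, so
$$\kappa e^{49\ell}\lesssim\frac{(c/n_0)^{-5/12}}{\sqrt{n_0}}+c^{-5/12}\sqrt{\frac s{n_0}}\lesssim\frac{K_0}{\sqrt{n_0\Lambda}}+\frac{K_0}{\log(ec)}\sqrt{\frac s{n_0}}\lesssim\varepsilon(K).\qquad\square$$

### A.4. Completing the proof

Let $d_t=\hat\mu_P-z_t$, so that $\|d_t\|\le2$. Projection is nonexpansive, so for every $u\in\mathbb B$,
$$\langle u-u_t,d_t\rangle\le\sqrt n\big(\|u_t-u\|^2-\|u_{t+1}-u\|^2\big)+1/\sqrt n .$$
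Summing over $t$ and maximizing over $u$, as in [19], gives $\|\frac1n\sum_td_t\|\le\frac1n\sum_t\langle u_t,d_t\rangle+2/\sqrt n$. By (13), for every $\lambda\in\Delta$,
$$\|\hat\mu_P-\mu(\tilde\lambda)\|\le\frac1n\sum_t\big(\langle u_t,\hat\mu_P\rangle-V(u_t)\big)+\frac2{\sqrt n}\le\|\hat\mu_P-\mu(\lambda)\|+E(\lambda)+\frac2{\sqrt n}.$$
Replacing $\hat\mu_P$ by $\mu_P$ on both sides costs at most $6\sqrt{s/n}$. Lemma 5 and the bound from list (A) complete the proof. □

## B. Proof of Theorem 2

All distributions below are supported on the given points, two of which we call $+$ and $-$. Thus $D(\lambda)$ is at least half the squared Euclidean distance between the probability vectors of $P$ and $\sum_i\lambda_iP_i$.

We may ignore linear independence in the constructions, each of which uses at most $c+3$ points. To restore it, mix each $P_i$ with a point mass of weight $\zeta$ at its own unused point. As $\zeta\to0$, the law of the data converges in total variation and $D$ converges uniformly. The probabilities obtained below are strictly greater than $\delta$, so the conclusions persist for small $\zeta$ with the thresholds halved.

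It suffices to treat the three terms of (4) separately. For the first two we use the Bretagnolle–Huber inequality $Q_0(\mathcal A)+Q_1(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$ [15]. Suppose that two instances have data laws at divergence at most $\frac14\log(1/\delta)$, and that every $\lambda$ has $D(\lambda)\ge d$ in at least one of them. Then in one of them $\Pr(D(\check\lambda)\ge d)\ge\frac14\delta^{1/4}>\delta$.

### B.1. The mixture sample

Let $\lfloor c/2\rfloor$ components be the point mass at $+$, and the others the point mass at $-$. Put $q=\lfloor c/2\rfloor/c\in[\frac13,\frac12]$. Compare the uniform vector with the vector that gives the first block mass $q+t$ and is uniform within each block, where
$$t^2=\tfrac1{18}\min\{1,K,\log(1/\delta)/n\}.$$
The imbalance of the second vector equals the divergence for one mixture observation, and is at most $t^2/(q(1-q))\le\frac92t^2$. Every $\lambda$ has $D\gtrsim t^2$ in one of the instances. This gives the lower bound $\min\{1,K,s/n\}$, up to a constant.

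### B.2. The confidence term

Let $\alpha=K/\log(ec)\le1$ and $t^2=\log(1/\delta)/(172n_0)\le\frac1{16}$. In instance $J\in\{1,2\}$, component $J$ puts mass $\frac12\pm t$ on $\pm$, and component $3-J$ puts mass $\frac12\mp t$ on $\pm$. All other components sit at a third point.

Let $\lambda^*=(1-\alpha)\mathbf 1/c+\alpha e_J$. By convexity, $\mathrm{KL}(\lambda^*)\le\alpha\log c\le K$. The mixture is the same in both instances, and $P(+)-P(-)=2\alpha t$. The data laws have divergence at most $43n_0t^2=\frac14\log(1/\delta)$.

For the fitted mixture, the difference of the masses at $+$ and $-$ is $2t(\lambda_J-\lambda_{3-J})$, which is nonpositive in one instance. There, $D\gtrsim\alpha^2t^2\asymp K^2s/(n_0\log^2(ec))$.

### B.3. The main term

We prove the lower bound $\min\{1,K,K^2/(n_0(K+L))\}$. For bounded $c$ it follows from B.2, so let $c$ exceed a large absolute constant. Decreasing $K$ by at most a constant factor, we may assume that $K_0\le K\le\frac12\log c$.

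**Parameters.** If $K<1$, put $B=2$ and $p=(1+\sqrt K)/2$. Otherwise put $B=\lfloor e^K\rfloor$ and $p=1$. In both cases $2\le B\le\sqrt c$. Define
$$\gamma=\log(Bp),\qquad\Gamma=p(1-e^{-\gamma/2}),\qquad A=\log\big(8B(1+c/n_0)\big),$$
$$t=\min\Big\{\frac12,\frac\gamma{8\sqrt{n_0\min(n_0,A)}}\Big\},\qquad d=\frac{t^2\Gamma^2}{256}.$$
Then $\Gamma\asymp\min(1,\sqrt K)\gtrsim c^{-1/6}$, $\Gamma\gamma\asymp K$, and $\min(n_0,A)\lesssim K+L$. So $d$ has at least the required order.

**Construction.** Form $\lfloor c/B\rfloor$ groups of $B$ components, and place any remaining components at one extra point. In each group, mark one member uniformly and independently. A component in group $G$ puts mass $\frac12$ on a point $y_G$ specific to the group. It puts mass $\frac14(1\pm t)$ on $\pm$ if it is marked, and mass $\frac14$ on each otherwise.

The vector $\lambda^*$ gives each remaining component weight $1/c$ and each group weight $B/c$. Within a group, the marked member receives the fraction $p$, and the others share the rest equally. Then $\mathrm{KL}(\lambda^*)\le(2p-1)^2=K$ in the first case, and $\mathrm{KL}(\lambda^*)\le\log B\le K$ in the second. The mixture $P$ does not depend on the marks.

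Let $\omega=B\lfloor c/B\rfloor/c\ge1-c^{-1/2}$. Let $M$ be the weight that $\check\lambda$ gives to marked components, and $\check\lambda(G)$ the weight it gives to $G$. The coordinates $\pm$ and $y_G$ show that
$$D(\check\lambda)\ge\frac{t^2}{16}(M-\omega p)^2+\frac18\sum_G\big(\check\lambda(G)-B/c\big)^2 .$$
For large $c$, the event $D(\check\lambda)\le d$ therefore implies
$$M\ge p-\Gamma/2\qquad\text{and}\qquad\sum_G\check\lambda(G)^2\le v:=2B/c+16d.\tag{14}$$
Since $t^2\le\gamma^2/(64n_0)$ and $\gamma^2\le B$, we have $4cv\le e^A$.

**The posterior.** Let $\sigma_i$ be the posterior probability that component $i$ is marked. Sums below run over grouped components. We claim that, on an event of probability at least $\frac34$ determined by the data, the second condition in (14) implies
$$\sum_i\check\lambda_i\sigma_i\le e^{\gamma/2}/B=p-\Gamma.\tag{15}$$

Let $R_i$ be the likelihood ratio of sample $i$, marked against unmarked, and let $\bar R$ be its average over the group of $i$. Then $B\sigma_i=R_i/\bar R$. The log-likelihood ratio of one observation ranges over an interval of length $\log\frac{1+t}{1-t}\le3t$. If $A>n_0$, it follows that $B\sigma_i\le e^{3n_0t}\le e^{\gamma/2}$, which proves (15).

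Suppose that $A\le n_0$, and put $q=4A/\gamma\ge4$. Let $\mathbb E_0$ denote expectation with no component marked. Under $\mathbb E_0$, the log-likelihood ratio of one observation has mean $\frac14\log(1-t^2)\in[-t^2/2,0]$. Hoeffding's lemma gives $\mathbb E_0R_i^a\le e^{2n_0q^2t^2}$ for $|a|\le q$. The data of a group have density $\bar R$ relative to the unmarked law, so by convexity of $x^{1-q}$,
$$\mathbb E(B\sigma_i)^q=\mathbb E_0[R_i^q\bar R^{1-q}]\le\frac1B\sum_{j\in G}\mathbb E_0[R_i^qR_j^{1-q}]\le e^{4n_0q^2t^2}.$$
By Markov's inequality, $\sum_i(B\sigma_i)^q\le4ce^{4n_0q^2t^2}$ with probability at least $\frac34$. On this event, Jensen's inequality and Cauchy–Schwarz give
$$\sum_i\check\lambda_iB\sigma_i\le\Big(\sum_i\check\lambda_i(B\sigma_i)^{q/2}\Big)^{2/q}\le\Big(v\sum_i(B\sigma_i)^q\Big)^{1/q}\le e^{A/q+4n_0qt^2}\le e^{\gamma/2}.$$
This proves the claim.

**Conclusion.** Condition on the data and on any randomness of the estimator. The marks of different groups remain independent. If (15) and the second condition in (14) hold, then $M$ has conditional mean at most $p-\Gamma$ and variance at most $v/4$. By Chebyshev's inequality, the first condition in (14) has conditional probability at most
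$$\frac v{\Gamma^2}\le Cc^{-1/6}+\frac{t^2}{16}\le\frac14 .$$
Averaged over the marks, $\Pr(D(\check\lambda)\le d)\le\frac12$. Hence some choice of marks has $\Pr(D(\check\lambda)>d)\ge\frac12>\delta$. □

## C. Proof of Theorem 3

Let $\psi(\pm)=\pm f$ for a unit vector $f$, and give all other points orthonormal features orthogonal to $f$. These features are affinely independent, so the kernel is characteristic.

Put $t=\min\{\frac14,\frac18\sqrt{\log(c)/n_0}\}$. Let $\lceil\sqrt c\rceil$ *bad* components put mass $\frac12\pm t$ on $\pm$. Let the remaining *good* components be uniform on disjoint finite sets of other points. Take $\lambda^*$ uniform on the good components, so that $\mathrm{KL}(\lambda^*)\le2c^{-1/2}\le K_0$ for large $c$.

Choose the finite sets so large that, with probability at least $0.9$, none of their points occurs twice in the data. Then
$$\hat D(\lambda)=\frac1n+\frac1{n_0}\sum_{i\text{ good}}\lambda_i^2+\Big(\sum_{i\text{ bad}}\lambda_i\langle f,\hat\mu_i\rangle\Big)^2 .$$

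For a bad component, $\langle f,\hat\mu_i\rangle\ge0$ with probability at least $\frac12$. By (7), applied with $n_0$ trials, $b=\frac12-t$ and $\tau=\lceil n_0/2\rceil$,
$$\Pr(\langle f,\hat\mu_i\rangle\le0)\ge\tfrac14\exp\Big(-\tfrac{16}3n_0\big(t+\tfrac1{2n_0}\big)^2\Big)\ge\frac{c^{-1/6}}{16}.$$
For large $c$, both a nonnegative and a nonpositive value therefore occur among the bad components with probability at least $0.9$.

On the intersection of the two events, $\min\hat D=1/n$ and every minimizer is supported on the bad components. Every such vector has $D\ge4t^2$. Finally, the perturbation from Section B makes the components linearly independent, while keeping $D\ge2t^2$ with probability at least $\frac12$. □
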